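\documentclass[journal,onecolumn,12pt]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\title{How many users can feedback coordinate? The high-SNR feedback sum capacity of the amplitude-limited additive MAC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K$ users who share an additive multiple access channel (MAC) with inputs in $\{0,\ldots,A\}$ and noiseless feedback. We determine the feedback sum capacity up to an additive term that vanishes as the signal-to-noise ratio $KA^2/(1+\sigma)^2$ grows, uniformly in the number of users, the alphabet size and the noise law. The noise is i.i.d.\ with standard deviation $\sigma$, and its entropy at the resolution of the input lattice is assumed to be within a fixed constant of $\ln(1+\sigma)$. Gaussian noise of any variance qualifies, as does the absence of noise. The gap to full cooperation is the value of a maximum entropy problem on the unit interval.

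This gap has a sharp threshold. On the noiseless channel, for every $\eps>0$ and all large $A$, the feedback sum capacity equals the cooperative capacity $\ln(KA+1)$ exactly if $K\le(1-\eps)\ln A/(\ln2-\frac12)$. It is smaller by at least a constant depending only on $\eps$ if $K\ge(1+\eps)\ln A/(\ln2-\frac12)$.
\end{abstract}

\section{Introduction}

Feedback in a multiple access channel (MAC) is a means of coordination. A transmitter who knows its own input learns from the channel output something that the receiver does not yet know, and can use it to align its later inputs with those of the others. Gaarder and Wolf~\cite{GaWo75} discovered that this increases capacity. For two users, the achievable region of Cover and Leung~\cite{CoLe81} is optimal for a class of channels that includes the noiseless adder~\cite{Wi82}, and the Gaussian case was solved in~\cite{Oz84}. Feedback falls just short of full cooperation on the two-user binary adder~\cite{Wi84}, and reaches it on certain two-user channels with larger alphabets~\cite{ViHoPo85}.

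For general channels there is the multi-letter expression of~\cite{Kr98}. Anastasopoulos and Pradhan~\cite{AnPr20} viewed the problem as decentralized sequential active hypothesis testing. They rewrote the capacity as the average reward of a controlled Markov process built on the receiver's belief about the messages, and left its evaluation open. With more than two users, the principal solved case is the Gaussian MAC with equal \emph{average} power constraints. There the linear scheme of Kramer~\cite{Kr02} meets a dependence balance bound~\cite{HeWi89,KrGa06,SuGaKr20}, and the gain from feedback grows doubly logarithmically with the number of users~\cite{Kr02,Kr21}. That scheme repeatedly amplifies a real-valued estimation error, which finite or amplitude-limited alphabets do not permit. Already for the $K$-user binary adder, the sum capacity without feedback is $\frac12\ln K+O(1)$~\cite{ChWe79}, while full cooperation gives $\ln(K+1)$.

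In this paper we evaluate the feedback sum capacity $C_{FB}$ at high signal-to-noise ratio (SNR) when $K$ inputs from $\{0,\ldots,A\}$ are added to noise of standard deviation $\sigma$. Let $\Gamma=\ln(A\sqrt K/(1+\sigma))$, and let $H_N$ be the entropy of the integer part of the noise given its fractional part. Assuming $H_N\ge\ln(1+\sigma)-\kappa$ for a fixed $\kappa$, we prove that as $\Gamma\to\infty$
\begin{equation}\label{eq:intro}
C_{FB}=\ln(KA)-H_N+\max\big\{h(U):\ K\,\E[\ln2-h_b(U)]\le\Gamma\big\}+o(1).
\end{equation}
Here $U$ ranges over random variables with a density on $[0,1]$. No relation between $K$, $A$ and $\sigma$ is imposed other than $\Gamma\to\infty$. The first two terms give the cooperative capacity up to $o(1)$, so the third is the price of decentralization. It is zero precisely when $K\le\Gamma/(\ln2-\frac12)$. For the noiseless channel with large $A$ we remove the error term whenever $K$ is below this threshold by a fixed factor.

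In the first part of the paper we prove the upper bound. It is an instance of the dependence balance argument of~\cite{HeWi89,KrGa06} (see also~\cite{GoKr20}), which we evaluate through the marginals of the receiver's belief.

In the second part we construct schemes that meet this bound. A message known to all $K$ users, as in~\cite{CoLe81}, is charged $K$ times in the balance. In our schemes a leader instead gives each of the other users a different low-rate description of its codeword, masked by fresh messages. The construction combines several known tools. These are block Markov coding~\cite{CoLe81}, backward decoding~\cite{WiMe85}, the likelihood encoder~\cite{Cu13,SoCuPo16}, correlated relay codewords and backward encoding from relay networks~\cite{SaKr16,LiKiKi17}, and random signatures as in~\cite{ErRe63}.

Throughout, logarithms are natural and $Z_{1:t}=(Z_1,\ldots,Z_t)$. We write $h(\cdot)$ for differential entropy, $h_b(\cdot)$ for binary entropy, and $d(u\|p)$ for the divergence between Bernoulli laws with means $u$ and $p$. Rounding of codebook sizes is ignored.

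\section{Channel Model}\label{sec:model}

There are $K\ge2$ users with inputs in $\{0,1,\ldots,A\}$, where $A\ge1$. The output at time $t$ is
\begin{equation}
Z_t=S_t+N_t,\qquad S_t=\sum_{i=1}^KX^i_t .
\end{equation}
The $N_t$ are real, i.i.d.\ and independent of the messages, with mean zero and finite variance $\sigma^2\ge0$. The messages $W^i$ are independent and uniform on $\{1,\ldots,M^i\}$. A code of length $n$ consists of encoders
\begin{equation}
X^i_t=f^i_t(W^i,Z_{1:t-1}),\qquad i=1,\ldots,K,
\end{equation}
and a decoder that estimates all messages from $Z_{1:n}$. Its sum rate is $R=\frac1n\sum_i\ln M^i$. The supremum of sum rates achievable with vanishing average error probability is $C_{FB}$. A single encoder controlling all inputs would attain
\begin{equation}
C_{co}=\max_{S\in\{0,\ldots,KA\}}I(S;S+N)\ \ge\ C_{FB},
\end{equation}
where the maximum is over the law of $S$.

The fractional part $\Theta=N-\fl N$ can be read from the output. Hence, for integer $S$ independent of $N$,
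\begin{equation}\label{eq:frac}
I(S;S+N)=H(S+\fl N\,|\,\Theta)-H_N,\qquad H_N\triangleq H(\fl N\,|\,\Theta).
\end{equation}
We will often use Gibbs' inequality
\begin{equation}\label{eq:gibbs}
H(Y)\le\E[\phi(Y)]+\ln\sum_ye^{-\phi(y)} .
\end{equation}
With $\phi(y)=|y|/(1+\sigma)$ it gives $H_N\le\ln(1+\sigma)+O(1)$. We fix a constant $\kappa$ and assume the reverse inequality
\begin{equation}\label{eq:regular}
H_N\ge\ln(1+\sigma)-\kappa .
\end{equation}
Any family of noise laws with bounded variance satisfies~\eqref{eq:regular} for some $\kappa$. If $N$ has a density, then $H_N=h(N)-h(\Theta)\ge\max\{0,h(N)\}$. Thus Gaussian noise of every variance satisfies~\eqref{eq:regular} with $\kappa=\ln2$.

The asymptotic parameter is
\begin{equation}
\Gamma\triangleq\ln\frac{A\sqrt K}{1+\sigma}.
\end{equation}
The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\Gamma\to\infty$, with $\kappa$ and any auxiliary $\eps$ fixed. They are uniform in $K$, $A$ and the noise law.

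\section{The common belief and an upper bound on the feedback capacity}

\subsection{A maximum entropy problem}

For $u\in[0,1]$ let
\begin{equation}\label{eq:series}
d(u)\triangleq d(u\|\tfrac12)=\ln2-h_b(u)=\sum_{k\ge1}\frac{(2u-1)^{2k}}{2k(2k-1)},
\end{equation}
so that $\frac12(2u-1)^2\le d(u)\le(2u-1)^2$. For $\rho>0$ and $\beta\ge0$ define
\begin{subequations}
\begin{align}
\Psi(\rho)&\triangleq\max\{h(U):\ U\in[0,1],\ \E[d(U)]\le\rho\},\\
G(\beta)&\triangleq\int_0^1e^{-\beta d(u)}du,\qquad f_\beta(u)\triangleq e^{-\beta d(u)}/G(\beta),\\
\rho_*&\triangleq\int_0^1d(u)\,du=\ln2-\tfrac12 .
\end{align}
\end{subequations}
The properties we need are collected in the following lemma.

\begin{lemma}\label{lm:psi}
\begin{enumerate}
\item[(a)] For each $\rho$ there is $\beta=\beta(\rho)\in[0,1/(2\rho)]$ such that $U\sim f_\beta$ attains the maximum, $\E[d(U)]=\min\{\rho,\rho_*\}$, and $\Psi(\rho)=\beta\rho+\ln G(\beta)$. The function $\Psi$ is continuous and nondecreasing, negative for $\rho<\rho_*$, and zero for $\rho\ge\rho_*$.
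\item[(b)] $\Psi(\lambda\rho)\ge\Psi(\rho)+\frac12\ln\lambda$ for $0<\lambda\le1$.
\item[(c)] $\Psi(\rho)-\frac12\ln\min\{\rho,1\}$ is bounded, and $\Psi(\rho)-\frac12\ln(\pi e\rho)\to0$ as $\rho\to0$.
\item[(d)] $\int_0^1e^{-\beta d(u\|p)}du\le G(\beta)$ for all $p\in(0,1)$ and $\beta\ge0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Contracting $U$ towards $\frac12$ by the factor $\sqrt\lambda$ adds $\frac12\ln\lambda$ to $h(U)$. By~\eqref{eq:series} it multiplies $d(U)$ by at most $\lambda$. This proves (b).

The mean of $d$ under $f_\beta$ decreases continuously and strictly from $\rho_*$ to $0$. Choose $\beta$ so that it equals $\min\{\rho,\rho_*\}$. The integral form of~\eqref{eq:gibbs} gives $\Psi(\rho')\le\beta\rho'+\ln G(\beta)$ for all $\rho'$, and $f_\beta$ gives equality at $\rho'=\rho$. Taking $\rho'=\lambda\rho$, using (b) and letting $\lambda\to1$ yields $\beta\le1/(2\rho)$. Only the uniform density has $h(U)=0$, and (a) follows.

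The constraint implies that the variance of $U$ is at most $\rho/2$, so $\Psi(\rho)\le\frac12\ln(\pi e\rho)$. By (b), $\Psi(\rho)\ge\frac12\ln(\rho/\rho_*)$ for $\rho\le\rho_*$. As $\beta\to\infty$, Laplace's method gives $G(\beta)\sim\sqrt{\pi/(2\beta)}$ and $\rho\sim1/(2\beta)$. This proves (c).

For (d), suppose the interval $\{u:d(u\|p)\le r\}$ has endpoints $u_1\le u_2$. By joint convexity of divergence,
\[
d\Big(\frac{1+u_2-u_1}2\Big)\le\frac12d(u_2\|p)+\frac12d(1-u_1\|1-p)\le r .
\]
Thus every sublevel set of $d(\cdot)$ is at least as long as the corresponding one of $d(\cdot\|p)$.
\end{IEEEproof}

We denote the right-hand side of~\eqref{eq:intro}, without the error term, by
\begin{equation}\label{eq:Phi}
\Phi\triangleq\ln(KA)-H_N+\Psi(\Gamma/K)=\Gamma+\tfrac12\ln\min\{K,\Gamma\}+O(1).
\end{equation}
The second expression follows from~\eqref{eq:regular} and Lemma~\ref{lm:psi}(c).

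\subsection{The information that a wide output reveals about each user}

If the output fluctuates over a wide range, it must be informative about the individual inputs. The next lemma quantifies this for one channel use.

\begin{lemma}\label{lm:step}
Uniformly over all joint laws of $(X^1,\ldots,X^K)$ and all $0\le\beta\le K$,
\begin{equation}\label{eq:step}
I(S;Z)\le\frac\beta K\sum_{i=1}^KI(X^i;Z)+\ln(KA)-H_N+\ln G(\beta)+o(1).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Since $d(u)\le(2u-1)^2$, we have $G(\beta)\ge G(K)\ge c/\sqrt K$ for an absolute $c>0$. In particular the right-hand side is positive for large $\Gamma$, so we may assume that $S$ is not constant.

Put $\hat U=\E[S|Z]/(KA)$ and $p=\E[\hat U]\in(0,1)$. Pass $X^i$ through a channel that outputs $1$ with probability $X^i/A$ and $0$ otherwise. Data processing and convexity give
\begin{equation}\label{eq:leak}
\frac1K\sum_iI(X^i;Z)\ge\frac1K\sum_i\E\Big[d\Big(\frac{\E[X^i|Z]}A\Big\|\frac{\E[X^i]}A\Big)\Big]\ge\E[d(\hat U\|p)] .
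\end{equation}
Divide $[0,1]$ into $m=\ce{\sqrt Ke^{\Gamma/2}}$ equal cells, and let $J$ be the cell containing $\hat U$. With $Y=\fl Z$, equation~\eqref{eq:frac} gives
\[
I(S;Z)\le H(J)+H(Y|J)-H_N .
\]

The function $e^{-\beta d(u\|p)}$ has total variation at most $2$. By Lemma~\ref{lm:psi}(d), the sum of its maxima over the cells is therefore at most $mG(\beta)+2$. Since $mG(\beta)\to\infty$, inequality~\eqref{eq:gibbs} yields
\[
H(J)\le\beta\,\E[d(\hat U\|p)]+\ln m+\ln G(\beta)+o(1).
\]

Next, $Y-KA\hat U=\E[\fl N\,|\,Z]$, so $\E|Y-KA\hat U|\le1+\sigma$. A cell scaled by $KA$ has length $\Delta=KA/m$, and $\Delta/(1+\sigma)\to\infty$. Let $\lambda=\sqrt{\Delta(1+\sigma)}$. Apply~\eqref{eq:gibbs} conditionally on $J$, taking $\lambda\phi(y)$ to be the distance from $y$ to the scaled cell. This gives
\[
H(Y|J)\le\frac{1+\sigma}\lambda+\ln(\Delta+3+2\lambda)=\ln\Delta+o(1).
\]
Adding the two bounds and using~\eqref{eq:leak} proves the lemma.
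\end{IEEEproof}

Taking $\beta=0$, and a uniform $S$ for the opposite inequality, we find
\begin{equation}\label{eq:co}
C_{co}=\ln(KA)-H_N+o(1).
\end{equation}
Over a whole transmission, the information revealed about user $i$ cannot exceed the entropy of its message. This leads to the upper bound.

\begin{lemma}\label{lm:converse}
$C_{FB}\le\Phi+o(1)$.
\end{lemma}

\begin{IEEEproof}
For any code of sum rate $R$,
\[
\sum_{t=1}^n\sum_{i=1}^KI(X^i_t;Z_t|Z_{1:t-1})\le\sum_{i=1}^KI(W^i;Z_{1:n})\le nR .
\]
If the error probability is $P_e$, Fano's inequality gives $nR(1-P_e)-\ln2\le\sum_tI(S_t;Z_t|Z_{1:t-1})$. Apply Lemma~\ref{lm:step} given each history, with $\beta=\beta(\Gamma/K)$, and put $\mu=\beta/K\le1/(2\Gamma)$. By Lemma~\ref{lm:psi}(a), every achievable $R$ satisfies
\[
R\le\mu R+\Phi-\mu\Gamma+o(1).
\]
Hence $(1-\mu)(R-\Phi)\le\mu(\Phi-\Gamma)+o(1)$, and the right-hand side is $o(1)$ by~\eqref{eq:Phi}.
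\end{IEEEproof}

This argument has a direct meaning in the dynamic program of~\cite{AnPr20}. Let $\pi$ be the common belief on the messages, and let $V(\pi)=\sum_iH(\pi^i)-H(\pi)$, where $\pi^i$ are its marginals. The expected change of $V$ in one step is $I(S;Z)-\sum_iI(W^i;Z)$. Thus~\eqref{eq:step} says that $\frac\mu{1-\mu}V$ satisfies the average-reward Bellman inequality with gain $\Phi+o(1)$. The next two sections show that this gain is attained.

\section{Coordinating few users through the low-order digits}\label{sec:few}

\subsection{Random coding conventions}

In all schemes the channel is fixed first, and then the block length $n$ tends to infinity. The phrase ``with high probability'' refers to this limit. The number of blocks is large and fixed, so that the rate lost in the first and last blocks is as small as we wish.

All random choices, including those an encoder would make for each possible message, are made in advance and are known to all terminals. They are independent from block to block. Averaging then yields a deterministic code. The number of decoding steps does not depend on $n$, so it suffices to analyze each step on the signals that would occur if all earlier steps had succeeded. We use two standard results.

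\begin{fact}[{\cite[Ch.~4]{ElKi11}}]\label{f:mac}
Consider a memoryless MAC with finite input alphabets and independent i.i.d.\ codebooks. Suppose that every nonempty set $\cC$ of users with positive rates has total rate below $I(X^{\cC};Z|X^{\cC^c})$. Then each message tuple is decoded with high probability. In particular, every sum rate below the mutual information between all inputs and the output is attained.
\end{fact}

\begin{fact}[Likelihood encoder~\cite{Cu13,SoCuPo16}]\label{f:soft}
Let $U\in[0,1]$ have mean $\frac12$ and let $B$ be Bernoulli$(U)$ given $U$, so that $I(U;B)=\E[d(U)]$. Fix $\delta>0$. Draw $U_{1:n}$ i.i.d., and independently a list of $e^{n(I(U;B)+\delta)}$ uniform binary words. Select an entry $b_{1:n}$ with probability proportional to $\prod_t\Prob(b_t|U_t)$. Then the joint law of $U_{1:n}$, the list and the selected index is at vanishing total variation distance from the following \emph{planted} law: $(U_t,B_t)$ are i.i.d., $B_{1:n}$ occupies a uniform index, and all other entries are independent and uniform.
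\end{fact}

Fact~\ref{f:soft} extends to any fixed number of independent lists applied to the same $U_{1:n}$, with planted words that are conditionally independent given $U_{1:n}$. Indeed, both laws are products given $U_{1:n}$, so the total distance is at most the sum of the individual ones.

\subsection{Distributing a prescribed sum}

In this section $K\le\Gamma^{7/4}$, so the alphabet is very large. Set
\begin{equation}\label{eq:mb}
m=\ce{\Gamma^4},\qquad b=\Big\lfloor\frac{A+1}{m+1}\Big\rfloor,\qquad\Lambda=\ln b-H_N=\Gamma-O(\ln\Gamma).
\end{equation}
Each user can send $bx+v$, with a coarse part $x\in\{0,\ldots,m\}$ and a digit $v\in\{0,\ldots,b-1\}$. User~1 is the leader and the others are helpers. We first show how cheaply the leader can prescribe the sum of the coarse parts.

\begin{lemma}\label{lm:dictate}
Let $U_{1:n}$ be i.i.d.\ with a density $f_\beta$ for which $\rho_1=\E[d(U)]\le\Gamma/K$, and let $T_t=\fl{(Km+1)U_t}$. From $U_{1:n}$ the leader can compute a sequence $x^1_{1:n}$, and for each helper $i$ a description that determines a sequence $x^i_{1:n}$, with the following properties. All entries lie in $\{0,\ldots,m\}$. With high probability $\sum_ix^i_t=T_t$ for every $t$. The descriptions have fixed rates $r_i$ with $\sum_ir_i\le K\rho_1+o(\Gamma)$.
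\end{lemma}

\begin{IEEEproof}
If $K\le\sqrt\Gamma$, describe all sequences without compression, at total rate at most $K\ln(m+1)=o(\Gamma)$.

Otherwise, do this only for $K_1=\ce{K^{11/20}}$ users, including the leader. The cost is $O(\Gamma^{77/80}\ln\Gamma)=o(\Gamma)$. Each of the other $K_2=K-K_1$ users receives a word $B^i_{1:n}$ through Fact~\ref{f:soft}, at rate $\rho_1+1/K$. We may compute under the planted law. Call time $t$ good if
\[
0\le T_t-m\sum_iB^i_t\le K_1m .
\]
At a good time these $K_2$ users take $x^i_t=mB^i_t$, and the first $K_1$ users supply the difference.

Let $\delta=K^{-1/40}$. We have $|T_t-KmU_t|\le1$. So if $\delta\le U_t\le1-\delta$, a bad time requires
\[
\Big|\sum_iB^i_t-K_2U_t\Big|\ge K_1\delta-1\ge\tfrac12K^{21/40}.
\]
By Hoeffding's inequality this has probability at most $2\exp(-K^{1/20}/2)$.

The density $f_\beta$ is symmetric and nondecreasing on $[0,\frac12]$, so $\frac18f_\beta(\frac14)d(\frac38)\le\rho_1$. It follows that $U_t\notin[\delta,1-\delta]$ has probability $O(\delta\rho_1)$. Consequently, with high probability the fraction of bad times is at most $\eta=c\,\delta\min\{1,\Gamma/K\}$, for an absolute constant $c$.

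Append to each description the set of bad times and the required values of $x^i_t$ at those times. The extra total rate is at most
\[
K\big(h_b(\eta)+\eta\ln(m+1)\big)=O(\delta\,\Gamma\ln\Gamma),
\]
which is $o(\Gamma)$ because $\delta\le\Gamma^{-1/80}$.
\end{IEEEproof}

\subsection{Delivering the descriptions without loss of rate}

The descriptions may require nearly all of the capacity of the channel. They can nevertheless be sent at no cost, because each is added to a fresh message of its recipient and is later subtracted by the receiver.

\begin{lemma}\label{lm:few}
If $K\le\Gamma^{7/4}$, then $C_{FB}\ge\Phi-o(1)$.
\end{lemma}

\begin{IEEEproof}
Fix $\eps\in(0,1)$ and let $U$ be the maximizer for $\Psi((1-\eps)\Gamma/K)$. In each block, the leader's message selects an i.i.d.\ codeword $U_{1:n}$, and hence a sequence $T_{1:n}$ and descriptions as in Lemma~\ref{lm:dictate}. For large $\Gamma$ we have $\sum_ir_i<\Lambda$. We can therefore divide the times of a block among the helpers, giving helper $i$ a fraction $\theta_i$ with $\theta_i\Lambda>r_i$.

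In block $j$ every user sends $b$ times its coarse part. At the times assigned to helper $i$, two digits are added. The leader adds $D_t$, taken from an i.i.d.\ uniform codeword that encodes the description for helper $i$ in block $j+1$. Helper $i$ adds $V_t$, taken from an i.i.d.\ uniform codeword that encodes a fresh message of its own. The output is
\begin{equation}\label{eq:few}
Z_t=bT_t+D_t+V_t+N_t .
\end{equation}
In the first block all coarse parts are zero. In the last block $D_{1:n}$ encodes fixed values.

Helper $i$ subtracts $V_t$ from the fed-back output and reduces modulo $b$. This leaves a memoryless channel from $D_t$ with mutual information at least $\ln b-H_N=\Lambda$. So the helper decodes its next description.

The receiver decodes the blocks in reverse order. Having found the leader's message of block $j+1$, it knows $D_{1:n}$ in block $j$ and subtracts it. From $Z'=bT+V+N$ it decodes the leader's message at any rate below $I(T;Z')$. It then decodes the helpers' messages at any total rate below $I(V;Z'|T)$. Since $bT+V$ determines $(T,V)$, the sum of these two quantities is
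\begin{align*}
H(bT+V+\fl N\,|\,\Theta)-H_N&\ge H(T)+\ln b-H_N\\
&\ge h(U)+\ln\big(b(Km+1)\big)-H_N .
\end{align*}
The last step is data processing for the divergence from the uniform law. Now $bm/A\to1$, and $h(U)\ge\Psi(\Gamma/K)+\frac12\ln(1-\eps)$ by Lemma~\ref{lm:psi}(b). Since $\eps$ is arbitrary, the lemma follows.
\end{IEEEproof}

\section{Coordinating many users through clusters}\label{sec:many}

We now assume $K>\Gamma^{7/4}$. The alphabet may be binary and a single input may be far below the noise, so a pair of users can no longer carry a link of rate $\Gamma$. We replace the pair by many clusters of users that operate simultaneously, and superimpose three layers. The \emph{link layer} delivers descriptions to clusters. The \emph{beam layer} consists of the coherent transmissions of clusters that already hold descriptions. A \emph{filler layer} of independent users fills the range of amplitudes between the two.

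Fix $\eps\in(0,\frac18)$. The symbols $m$ and $b$ are redefined in this section. Let
\begin{equation}
g=\ce{\Gamma^{3/4}},\quad J=\ce{K/\Gamma},\quad K_f=\ce{K\Gamma^{-1/8}},\quad m=\Big\lfloor\frac{K-K_f-J}{gJ}\Big\rfloor,\quad L=(m-1)J .
\end{equation}
There are $J$ leaders, $K_f$ fillers and $m$ teams. Each team consists of $J$ clusters of $g$ members. Any remaining users send zero. Note that $m\to\infty$ and $gL=(1-o(1))K$.

We need the following estimates. The first uses the Fourier method of~\cite{Ha77}.

\begin{lemma}\label{lm:sums}
\begin{enumerate}
\item[(a)] Let $a_1,\ldots,a_k$ be independent and uniform on $\{0,\ldots,M-1\}$, with $M\ge2$. For nonzero integers $y_1,\ldots,y_k$, no value of $\sum_ja_jy_j$ has probability above $3/(M\sqrt k)$.
\item[(b)] If $F$ is the sum of $K_f$ independent uniform elements of $\{0,\ldots,A\}$, then $H(F\bmod gA)\ge\ln(gA)-o(1)$.
\end{enumerate}
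\end{lemma}

\begin{IEEEproof}
The characteristic function of $a_j$ has modulus $\chi(\omega)=|\sin(M\omega/2)/(M\sin(\omega/2))|$. Let $|\omega|\le\pi$. If $M|\omega|<2\pi$, the power series of $\ln(\sin x/x)$ gives $\chi\le e^{-(M^2-1)\omega^2/24}$. Otherwise $\chi\le\pi/(M|\omega|)$. In both cases $\chi^2\le(1+M^2\omega^2/16)^{-1}$. Hence, for $k\ge2$,
\begin{equation}\label{eq:chi}
\chi(\omega)^k\le(1+kM^2\omega^2/32)^{-1}.
\end{equation}

Part (a) is trivial for $k=1$. For $k\ge2$, use Fourier inversion, H\"older's inequality, and the fact that $\omega\mapsto y_j\omega$ preserves the uniform measure on the circle. Every point probability is then at most $\frac1{2\pi}\int_{-\pi}^\pi\chi^k\le\sqrt8/(M\sqrt k)$.

For (b), apply~\eqref{eq:chi} with $M=A+1$ at the frequencies $2\pi j/(gA)$. Every residue has probability at most
\[
\frac1{gA}\Big(1+\sum_{j\ne0}\frac{g^2}{K_fj^2}\Big),
\]
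and $g^2/K_f=O(\Gamma^{-1/8})$.
\end{IEEEproof}

\subsection{The link layer}

Let $b=2$ if $K\ge\Gamma^3$, and $b=\ce{e^{\sqrt\Gamma}}$ otherwise. In the second case $A\ge e^\Gamma\Gamma^{-3/2}$. So in both cases $A'=\fl{A/(b-1)}\ge1$ for large $\Gamma$.

A digit is a uniform element of $\{0,\ldots,b-1\}$. Let $H_s$ be the entropy of a sum of $s$ independent digits. Lemma~\ref{lm:sums}(a) and~\eqref{eq:gibbs} give $H_s=\ln(b\sqrt s)+O(1)$. The increment $H_{s+1}-H_s$ is the mutual information between one digit and a sum of $s+1$ digits containing it. It is therefore nonincreasing, so $H_s$ is concave in $s$, and
\begin{equation}\label{eq:incr}
H_{g+1}-H_g\le H_g-H_{g-1}\le\frac{H_g-H_{\fl{g/2}}}{\ce{g/2}}=O(1/g).
\end{equation}
Both choices of $b$ give $H_g\to\infty$ and $JH_g/\Gamma\to\infty$. We group channel uses into \emph{slots} of length
\begin{equation}\label{eq:ell}
\ell=\Big\lceil\frac{JH_g}{(1-\eps)\Gamma}\Big\rceil=(1+o(1))\frac{JH_g}{(1-\eps)\Gamma}.
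\end{equation}

At any time one team is on duty. Each of its $J$ clusters forms a \emph{group} with a different leader. For each slot, the code specifies independent multipliers $a_{t,j}$, uniform on $\{0,\ldots,A'\}$, for $t\le\ell$ and $j\le J$. It also declares each leader active independently with probability $g^{-1/2}$. We denote these public variables by $\Omega$.

In a slot, each member of cluster $j$ holds one digit, and so does its leader if active. At time $t$ each of them sends its digit multiplied by $a_{t,j}$. Let $Y_j$ be the sum of the digits of group $j$. The link layer and the noise together contribute
\begin{equation}
O_t=\sum_{j=1}^Ja_{t,j}Y_j+N_t,\qquad t=1,\ldots,\ell .
\end{equation}
The next lemma shows that the $J$ groups behave almost like separate noiseless adders.

\begin{lemma}\label{lm:detect}
If all digits are independent and $\Gamma$ is large, then $H(Y_j|O,\Omega)\le\zeta\triangleq\Gamma^{-2}$ for every $j$.
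\end{lemma}

\begin{IEEEproof}
Define
\begin{align*}
\cY&=\Big\{y\in\Int^J:\sum_j|y_j-g(b-1)/2|\le2Jb\sqrt g\Big\},\\
\cN&=\Big\{v\in\Int^\ell:\sum_t|v_t|\le\ell(1+\sigma)\Gamma^3\Big\}.
\end{align*}
At $y=Y$ the first sum has mean at most $Jb\sqrt g$, so McDiarmid's inequality gives $\Prob(Y\notin\cY)\le e^{-J}$. Markov's inequality gives $\Prob(\fl N\notin\cN)\le\Gamma^{-3}$.

For $r\ge1$, an $\ell_1$-ball of radius $kr$ in $\Real^k$ contains at most $(4er)^k$ integer points. Therefore
\[
|\cY|\le e^{J(H_g+O(1))}\le e^{\ell(1-\eps+o(1))\Gamma},\qquad|\cN|\le\big(4e(1+\sigma)\Gamma^3\big)^\ell .
\]

Estimate $Y$ by any $y\in\cY$ with $\fl O-ay\in\cN$. Condition on $Y$ and the noise, and consider a $y$ that differs from $Y$ in more than $J/\Gamma^3$ places. The rows of $a$ are independent. By Lemma~\ref{lm:sums}(a) and $A'+1\ge A/b$, this $y$ passes the test with probability at most
\[
|\cN|\Big(\frac{3b\,\Gamma^{3/2}}{A\sqrt J}\Big)^\ell\le e^{-\ell(\Gamma-O(\sqrt\Gamma))}.
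\]
The probability that some such $y\in\cY$ passes is thus at most $e^{-\eps\Gamma/2}$.

It follows that the expected fraction of wrong coordinates is $O(\Gamma^{-3})$. By symmetry $H(Y_j|O,\Omega)$ does not depend on $j$. Since $Y_j$ takes at most $(g+1)b$ values, Fano's inequality bounds it by $O(\Gamma^{-5/2})$.
\end{IEEEproof}

Over a \emph{round} of $n$ slots, the digits are taken from independent i.i.d.\ codebooks. The rates per slot of a leader and of a member are, respectively,
\begin{equation}
r_0=(1-\eps)H_g/g,\qquad r_1=(H_g-2\zeta)/g .
\end{equation}

\begin{lemma}\label{lm:link}
For large $\Gamma$, the following can be done with high probability from the values of $O$ and $\Omega$ in a round. Each member, knowing its own message, decodes the message of its leader. A terminal that knows the leader's message decodes the messages of all members of that cluster.
\end{lemma}

\begin{IEEEproof}
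We apply Fact~\ref{f:mac} to one group, treating the others as noise. By Lemma~\ref{lm:detect}, the conditional mutual information of a set of $s\ge1$ members, with or without the leader, is at least $H_s-\zeta$. That of the leader alone is at least $g^{-1/2}\ln b-\zeta$. A member decodes its whole group, so it suffices to check
\begin{subequations}
\begin{align}
r_0&<g^{-1/2}\ln b-\zeta,\label{eq:c1}\\
r_0+sr_1&<H_s-\zeta,\qquad1\le s\le g-1,\label{eq:c2}\\
gr_1&<H_g-\zeta.\label{eq:c3}
\end{align}
\end{subequations}
Since $H_g=\ln b+O(\ln g)$, inequality~\eqref{eq:c1} holds, and so does~\eqref{eq:c2} for $s=1$. For $s=g-1$, the left-hand side of~\eqref{eq:c2} is at most $H_g-\eps H_g/g$. This is below $H_{g-1}-\zeta$ by~\eqref{eq:incr}, because $H_g\to\infty$. Concavity of $H_s$ covers the intermediate values of $s$. Finally,~\eqref{eq:c3} holds by the definition of $r_1$.
\end{IEEEproof}

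Leaders are rarely active, so the members' messages account for almost all the entropy of this layer. Indeed, put $H_O=\ell^{-1}H(\fl O\,|\,\Theta_{1:\ell},\Omega)$. By~\eqref{eq:incr} we have $H(Y_j|\Omega)=H_g+O(g^{-3/2})$. Since $J/\ell\le\Gamma$,
\begin{equation}\label{eq:HO}
H_O\le H_N+\frac J\ell H(Y_1|\Omega)=H_N+\frac{Jgr_1}\ell+O(\Gamma^{-1/8}).
\end{equation}

\subsection{The beam layer}

Each of the $L$ clusters not on duty holds a binary word, and all its members send $A$ times that word. The next lemma produces these words from short descriptions of a single message. It is a variant of the correlated codebook constructions of~\cite{SaKr16,LiKiKi17}.

\begin{lemma}\label{lm:beam}
Let $U\in[0,1]$ have mean $\frac12$, let $\rho_1=\E[d(U)]$, and let $B^1,\ldots,B^L$ be conditionally i.i.d.\ Bernoulli$(U)$. Let $T^{(k)}\in\Int^\ell$ have i.i.d.\ entries distributed as $gA\sum_{c\le k}B^c$. For an independent pair $(V,\Omega)$ with $V\in\Real^\ell$, put
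\[
I_k=\ell^{-1}I(T^{(k)};T^{(k)}+V\,|\,\Omega).
\]
Suppose that $s>0$ and
\begin{equation}\label{eq:beam}
0<r<(L-k)s+I_k,\qquad k=0,\ldots,L .
\end{equation}
Then a message of rate $r$ per channel use can be mapped to $L$ descriptions, each of any rate above $\rho_1+s$, with the following properties. Description $c$ determines a binary word $b^c$ of length $n\ell$. The message is decoded with high probability from $gA\sum_cb^c+V_{1:n}$ and $\Omega_{1:n}$, where the $n$ copies of $(V,\Omega)$ are i.i.d.\ and independent of the random code.
\end{lemma}

\begin{IEEEproof}
Write $n'=n\ell$ and take a small $\delta>0$. For each cluster $c$, draw $e^{n's}$ lists, each containing $e^{n'(\rho_1+\delta)}$ uniform binary words. For each message $w$, draw an i.i.d.\ sequence $U_{1:n'}(w)$. For each pair $(w,c)$, choose a list of cluster $c$ uniformly, and select a word from it as in Fact~\ref{f:soft}. The description consists of the list number and the index.

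Let $\imath_k(x;z)$ be the information density, given $\Omega$, of $n$ uses of the channel from $T^{(k)}$ to $T^{(k)}+V$. On receiving $z$, the decoder accepts $w$ if the lists of $w$ contain words $b^1,\ldots,b^L$ such that
\begin{subequations}
\begin{align}
\prod_t2\,\Prob(b^c_t|U_t(w))&\ge e^{n'(\rho_1-\delta)}&&\text{for every cluster }c,\label{eq:t1}\\
\imath_{|\cC|}\Big(gA\sum_{c\in\cC}b^c;\ z-gA\sum_{c\notin\cC}b^c\Big)&\ge n'(I_{|\cC|}-\delta)&&\text{for every set }\cC\text{ of clusters}.\label{eq:t2}
\end{align}
\end{subequations}
By Fact~\ref{f:soft} we may assume that the words of the true message are planted. They pass both tests with high probability, by the law of large numbers.

Consider a wrong message $w'$, and a choice of words from its lists that is non-planted exactly on a set $\cC$ of size $k$. For each $c\notin\cC$, the list of $w'$ must be that of the true message. This has probability $e^{-n'(L-k)s}$. There are at most $e^{n'k(\rho_1+\delta)}$ choices of indices on $\cC$.

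For each such choice, the $k$ words are uniform and independent of $z$, of $\Omega_{1:n}$, of the planted words and of $U_{1:n'}(w')$. Change their law to that of conditionally independent Bernoulli$(U_t(w'))$ bits. On the event~\eqref{eq:t1}, the original law is at most $e^{-n'k(\rho_1-\delta)}$ times the new one. Under the new law, the first argument in~\eqref{eq:t2} consists of $n$ independent copies of $T^{(k)}$, and it is independent of the second argument and of $\Omega_{1:n}$. By Markov's inequality,~\eqref{eq:t2} then holds for $\cC$ with probability at most $e^{-n'(I_k-\delta)}$.

Altogether, some wrong message is accepted with probability at most
\[
\sum_{k=0}^L\binom Lk\exp\big\{n'\big(r-(L-k)s-I_k+(2k+1)\delta\big)\big\}.
\]
By~\eqref{eq:beam} this vanishes if $\delta$ is small enough.
\end{IEEEproof}

\subsection{The complete scheme}

It remains to schedule the layers and to add up their rates.

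\begin{lemma}\label{lm:many}
If $K>\Gamma^{7/4}$, then $C_{FB}\ge\Phi-o(1)$.
\end{lemma}

\begin{IEEEproof}
\emph{Schedule.} A block consists of $mJ$ rounds, indexed by a team $i$ and a leader $j$. In round $(i,j)$ team $i$ is on duty, and its cluster $c$ is grouped with leader $c+j$ modulo $J$. The other $L$ clusters send the beam codeword of a message of leader $j$. The fillers send messages of their own, using i.i.d.\ uniform codebooks on $\{0,\ldots,A\}$.

Each cluster is grouped with each leader exactly once per block. In that round the leader's link message consists of the $m-1$ descriptions that the cluster needs from this leader for the next block. The beam messages of the first block and the leaders' link messages of the last block are fixed. By~\eqref{eq:ell}, the rate available for one description, per channel use, is
\begin{equation}
\frac{r_0}{(m-1)\ell}=\frac{(1-\eps)JH_g}{gL\ell}=\big((1-\eps)^2+o(1)\big)\frac\Gamma K .
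\end{equation}
We may therefore use Lemma~\ref{lm:beam} with $\rho_1=(1-4\eps)\Gamma/K$ and $s=\eps\Gamma/K$, taking $U$ to be the maximizer for $\Psi(\rho_1)$.

\emph{Rate of the beam layer.} Let $F_t$ be the sum of the fillers' inputs, and let $V=F_{1:\ell}+O$. Averaged over the filler and link codebooks of the current round, the pairs $(V,\Omega)$ are i.i.d.\ across slots. They are independent of the beam code of that round. Define
\begin{align*}
H_V&=\ell^{-1}H(\fl V\,|\,\Theta_{1:\ell},\Omega),\\
H^*&=\ln(KA)+\Psi(\rho_1)+\ln(1-\eps)-\eps,\\
r&=\max\{0,H^*-H_V\}.
\end{align*}
If $r=0$, the beam layer carries no message. Otherwise we must check~\eqref{eq:beam}.

The binomial kernel maps the uniform density on $[0,1]$ to the uniform law on $\{0,\ldots,k\}$. Data processing thus gives $H(\sum_{c\le k}B^c)\ge\ln(k+1)+h(U)$. The beam signal is a multiple of $gA$, so adding it to $F_1$ preserves $F_1\bmod gA$. Conditioning on $O$ and using Lemma~\ref{lm:sums}(b), we obtain
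\begin{align*}
I_k+H_V&\ge H\Big(gA\sum_{c\le k}B^c+F_1\Big)\\
&\ge H(F_1\bmod gA)+H\Big(\sum_{c\le k}B^c\Big)\\
&\ge\ln\big(gA(k+1)\big)+\Psi(\rho_1)-o(1).
\end{align*}
For $k\ge(1-\eps)L$ this exceeds $H^*$, and so $r<I_k$.

For $k<(1-\eps)L$ we have $(L-k)s\ge\eps^2\Gamma^{1/4}/2$. On the other hand, $H_V\ge H(F_1)\ge\ln(A\sqrt{K_f}/3)$, so Lemma~\ref{lm:psi}(c) gives $r=O(\ln\Gamma)$. Thus~\eqref{eq:beam} holds for all $k$ when $\Gamma$ is large.

\emph{Decoding.} After each round, every terminal decodes the beam message and subtracts its codeword. It then decodes and subtracts the fillers' codewords, treating $O$ as noise. By Fact~\ref{f:mac} and~\eqref{eq:frac}, the fillers can have any total rate below
\[
\ell^{-1}I(F_{1:\ell};V|\Omega)=H_V-H_O .
\]
All terminals now know $O$, and the members on duty decode their descriptions by Lemma~\ref{lm:link}. One block later the receiver knows the beam messages to which those descriptions refer. It therefore knows the leaders' link messages, and Lemma~\ref{lm:link} lets it decode the members' messages.

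\emph{Sum rate.} By~\eqref{eq:HO} and Lemma~\ref{lm:psi}(b), the three layers together attain
\begin{align*}
r+(H_V-H_O)+\frac{Jgr_1}\ell&\ge H^*-H_N-o(1)\\
&\ge\Phi+\tfrac12\ln(1-4\eps)+\ln(1-\eps)-\eps-o(1).
\end{align*}
Since $\eps$ is arbitrary, the lemma follows.
\end{IEEEproof}

\section{Connection between the feedback capacity and full cooperation}

\subsection{The capacity formula}

The preceding sections establish our main result.

\begin{theorem}\label{th:main}
For every $\kappa$ and every $\delta>0$ there is $\Gamma_0$ with the following property. For all $K\ge2$, all $A\ge1$ and all noise laws satisfying~\eqref{eq:regular}, if $\Gamma\ge\Gamma_0$ then
\begin{equation}
\big|C_{FB}-\ln(KA)+H_N-\Psi(\Gamma/K)\big|\le\delta
\quad\text{and}\quad
\big|C_{FB}-C_{co}-\Psi(\Gamma/K)\big|\le\delta .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Combine Lemmas~\ref{lm:converse},~\ref{lm:few} and~\ref{lm:many} with~\eqref{eq:co}.
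\end{IEEEproof}

Since the theorem is uniform in $A$, it extends to real inputs under a peak constraint.

\begin{corollary}
Consider the MAC with real inputs in $[0,P]$ and standard Gaussian noise, and let $\Gamma=\ln(P\sqrt K)$. As $\Gamma\to\infty$, uniformly in $K\ge2$,
\[
C_{FB}=\ln\frac{KP}{\sqrt{2\pi e}}+\Psi(\Gamma/K)+o(1).
\]
\end{corollary}

\begin{IEEEproof}
Rescale the input interval to $[0,A]$, so that $\sigma=A/P$. As the integer $A$ grows, $H_N-h(N)\to0$ and $\ln(A\sqrt K/(1+\sigma))\to\Gamma$. Restricting the inputs to integers gives the lower bound. For the upper bound, use $I(S;Z)\le H(J)+h(Z|J)-h(N)$ in Lemma~\ref{lm:step}, and bound $h(Z|J)$ by the integral form of the estimate for $H(Y|J)$. The proof of Lemma~\ref{lm:converse} is unchanged.
\end{IEEEproof}

\subsection{Exact cooperation on the noiseless channel}

Without noise $C_{co}=\ln(KA+1)$, and this value is attained only by a uniform output. With $U$ uniform, the scheme of Section~\ref{sec:few} misses a small fraction of the output values. Reaching those values occasionally is inexpensive, and this removes the error term.

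\begin{theorem}\label{th:exact}
For every $\eps\in(0,1)$ there are $A_0$ and $c>0$ such that the noiseless channel with $A\ge A_0$ and $K\ge2$ satisfies
\begin{subequations}
\begin{align}
C_{FB}&=\ln(KA+1)&&\text{if }K\le(1-\eps)\frac{\ln A}{\ln2-1/2},\label{eq:below}\\
C_{FB}&\le\ln(KA+1)-c&&\text{if }K\ge(1+\eps)\frac{\ln A}{\ln2-1/2}.\label{eq:above}
\end{align}
\end{subequations}
\end{theorem}

\begin{IEEEproof}
Here $\Gamma=\ln A+\frac12\ln K$. In case~\eqref{eq:above} we have $\Gamma/K\le\rho_*/(1+\eps/2)$ for large $A$. The claim follows from Lemma~\ref{lm:converse} and Lemma~\ref{lm:psi}(a).

In case~\eqref{eq:below} we modify the scheme of Lemma~\ref{lm:few}, with $m$ and $b$ as in~\eqref{eq:mb} and with $U$ uniform. Given $D_t$, the output~\eqref{eq:few} is uniform on the $Q=b(Km+1)$ integers $D_t,\ldots,D_t+Q-1$. Since $A<bm+b+m$, the other output values form a fraction
\[
\eta=1-\frac Q{KA+1}\le\frac{b+m}A=O(\Gamma^{-4}).
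\]

Mark each letter of each of the leader's codewords $U_{1:n}$ independently with probability $\eta$. Give each marked letter an independent uniform label in $\{1,\ldots,KA+1-Q\}$. At unmarked times the users proceed as before. At a marked time with label $k$, they send inputs whose sum is the $k$-th smallest element of
\[
\{0,\ldots,KA\}\setminus\{D_t,\ldots,D_t+Q-1\}.
\]
The marked times and these inputs are appended to the descriptions. An extra total rate of $K(h_b(2\eta)+2\eta\ln(A+1))=o(1)$ suffices with high probability.

The descriptions for block $j$ now depend on $D_{1:n}$ of block $j$, which encodes the descriptions for block $j+1$. All of them are functions of the leader's own messages. The leader can therefore compute them before transmission, starting from the last block. The first block has no marked times. The link messages of block $j$ depend only on codebooks of later blocks. So $D_{1:n}$ remains i.i.d.\ uniform and independent of the other codebooks of block $j$.

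A helper knows the marked times of the current block and treats them as erasures. Its channel from $D_t$ has mutual information $(1-\eta)\ln b=(1-o(1))\ln A$. By Lemma~\ref{lm:dictate} the descriptions have total rate at most
\[
K\rho_*+o(\Gamma)\le(1-\eps+o(1))\ln A,
\]
so they can be delivered.

The receiver decodes in reverse order, and again knows $D_{1:n}$ when it reaches a block. Given $D_t$, the output is a function of the leader's letter and of $V_t$. Each of its $KA+1$ values now has probability exactly $1/(KA+1)$. Decoding first the leader and then the helpers attains every sum rate below $H(Z_t|D_t)=\ln(KA+1)$.
\end{IEEEproof}

We close with some comments on these theorems. Without feedback the inputs are independent, and Lemma~\ref{lm:sums}(a) and~\eqref{eq:gibbs} show that the sum capacity is $\Gamma+O(1)$. By~\eqref{eq:Phi}, feedback adds $\frac12\ln\min\{K,\Gamma\}+O(1)$. It provides the entire benefit of cooperation for up to about $5.18\,\Gamma$ users, and no further. The constant is the reciprocal of $\ln2-\frac12$, which is the mutual information between a coin toss and the uniformly distributed bias of the coin.

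Far above the threshold, when $\Gamma/K\to0$, Lemma~\ref{lm:psi}(c) gives
\[
C_{FB}=\tfrac12\ln(\pi eKA^2\Gamma)-H_N+o(1).
\]
For binary inputs in Gaussian noise with $\sigma\to\infty$ and $\mathrm{SNR}=K/(4\sigma^2)\to\infty$, this equals $\frac12\ln(\mathrm{SNR}\cdot\ln\mathrm{SNR})+o(1)$. The same expression holds for real inputs of the same variance~\cite{Kr02,SuGaKr20,Kr21}. In this regime, therefore, binary signalling loses nothing asymptotically, even though it cannot implement the linear feedback scheme.

Our results concern the sum rate of users with equal amplitude limits, and they require high SNR. The leaders in our schemes know the coherent part of the signal in advance. This uses $O(\ln\Gamma)$ of a dependence budget of about $\Gamma$, which is negligible only when $\Gamma$ is large. The exact capacity at bounded SNR remains open.

\end{document}
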